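\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pt}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\bf\LARGE What the burn-in reveals: identifying a\\[3pt] Vlasov--Poisson plasma from its density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the imitation learning scheme of Xia, Li and Mou for the one-dimensional Vlasov--Poisson system, an expert lets the plasma evolve for a short burn-in period and then cancels its field. The learner sees only the density. Once the field is cancelled, the density is blind to the mean velocity profile, which governs linear stability. We ask what the burn-in reveals, and show that it typically reveals everything. For generic data with velocity tails $e^{-|v|^\alpha}$, $\alpha\ge1$, the density on an arbitrarily short time interval determines the whole phase-space distribution. Within the class of Gaussian tails, the same holds for the standard Landau damping and two-stream data, at all amplitudes outside a set of Hausdorff dimension zero. The threshold $\alpha=1$ is sharp: below it, every datum shares its density with other solutions for a short time. With algebraic tails, solutions near a stable and an unstable equilibrium can have exactly the same density, current and pressure up to any given time.
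\end{abstract}

\section{Introduction}
The stability of a collisionless plasma depends on the shape of its velocity distribution~\cite{Pen60}. Real-time diagnostics mostly measure averages over velocity, such as the density. A controller designed from kinetic theory may therefore need information that no instrument reports directly.

Xia, Li and Mou~\cite{XLM26a} approach this problem by imitation learning. An expert with access to the full state produces demonstrations, and a learner reproduces its actions from a window of density readings. Each demonstration begins with a short uncontrolled \emph{burn-in}, whose purpose is to fill that window. Afterwards the expert cancels the electric field and the particles stream freely.

The two phases carry different information. Under free streaming, one can add any function $\nu(v)$ of integral zero to the distribution without changing the density at any time. The same is true for the dynamics linearized at a homogeneous equilibrium. In these models the mean velocity profile is invisible, however many sensors are used. Without a prior that ties it to other features of the state, only the nonlinear evolution during the burn-in can reveal it. This leads to the question:
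\begin{quote}
\textit{Does the density observed during the burn-in determine the phase-space state?}
\end{quote}
The answer cannot always be yes, since homogeneous equilibria of equal mass have the same density. We show that such examples are exceptional exactly when the velocity tails are at least exponential.
\begin{itemize}
\item We prove identifiability from an arbitrarily short window for modulated equilibria $\mu(v)(1+\eps\eta(x))$, for all $\eps$ outside a set of Hausdorff dimension zero (Theorem~\ref{thm:explicit}). The competing solution need not be smooth, of product form, or close to the true one.
\item Among data with tails $e^{-|v|^\alpha}$, generic data are identifiable if $\alpha\ge1$ and no datum is identifiable if $\alpha<1$ (Theorem~\ref{thm:threshold}). With algebraic tails, exact macroscopic observations cannot even tell a stable profile from an unstable one (Theorem~\ref{thm:penrose}).
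\item For priors carried by identifiable data, the action of \emph{any} fully informed expert can be predicted from noisy burn-in readings, with error tending to zero as the sensing grid is refined (Corollary~\ref{cor:sensors}).
\end{itemize}
The mechanism behind uniqueness is a beat. Particles with velocities $v,v'$ that carry wave numbers $j+1$ and $-j$ drive a wave of phase velocity $(j+1)v-jv'$. For large $j$ this wave outruns the particles. Heuristically, a second plasma with the same density would need too many fast particles to hide its different response to these waves.

\subsection{Related work}

\paragraph{Learning to control kinetic plasmas.}
The paper~\cite{XLM26a} bounds the error of predicting the electric field from density readings, and its sequel~\cite{XLM26b} compares offline and online imitation. The field is a function of the current density, so neither paper has to recover velocity information. Other experts, such as the pole elimination controller of~\cite{ELMY25}, do use the phase-space distribution.

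\paragraph{Inference from macroscopic observations.}
Nudging methods assimilate densities or moments into kinetic simulations~\cite{LYS26,LYSS26}. The closest statement we know is the obstruction formed by two homogeneous Maxwellians in~\cite[Section~3.2]{LYSS26}. The blind spot of free motion on a circle is also known in quantum tomography~\cite{MM05}. Le Bou\"edec~\cite{LB26} studies a different inverse problem, of Runge--Gross type~\cite{RG84}, in which the unknown is the external force. We are not aware of an earlier theorem that identifies the state of the nonlinear system from its density alone.

\paragraph{First integrals and divergent series.}
Expansions of first integrals in inverse powers of the velocity, and the use of the Cauchy transform in $v$, come from the theory of the Benney moment chain~\cite{Ben73,Gib81,PT13}. Passing from one divergent example to divergence off a polar set is the method of P\'erez-Marco~\cite{PM03}. Our non-uniqueness proof adapts the construction of first integrals with prescribed velocity average by Pestov and Uhlmann~\cite{PU05}; see~\cite{BP23} for first integrals that are holomorphic in the velocity. The steps specific to our problem are the identity~\eqref{eq:W} and the lower bounds derived from it.

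\section{Problem setup}
On $\T\times\R$, with $\T=\R/2\pi\mathbb{Z}$, consider
\begin{equation}\label{eq:vp}
\pt_tf+v\pt_xf-(H+E)\pt_vf=0,\qquad \pt_xE=\bar\rho-\rho,\qquad \rho=\int f\,dv.
\end{equation}
Here $H$ is the control, $E$ has zero mean, and $\bar\rho$ is the mean of $\rho$. We allow any $\bar\rho>0$, which by scaling covers tori of any length. The expert of~\cite{XLM26a} uses $H=0$ on $[0,t_0]$ and $H=-E$ afterwards. We study the first phase, so from now on $H=0$ and the force is $F:=-E$.

A datum $f_0\ge0$ is \emph{regular} if it is smooth and all its derivatives decay faster than any power of $\jap v=(1+v^2)^{1/2}$. We use the classical fact that in one dimension such a datum has a global solution in the same class, which depends continuously on the datum over bounded times.

\paragraph{Observation model.}
As in~\cite{XLM26a}, the record $\mathcal D[0,t_0]$ consists of the values of $\rho$ at $N$ equally spaced sensors and at the multiples of $\Delta t$ in $[0,t_0]$, with independent $\mathcal N(0,\sigma_\rho^2)$ errors. We first treat the ideal observation $\rho|_{[0,t_0]\times\T}$ and return to sensors in Section~\ref{sec:imitation}.

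\paragraph{Twins.}
A \emph{twin} of a regular datum $f_0$ on $[0,t_0]$ is an integrable $g_0\ge0$, not almost everywhere equal to $f_0$, which launches a weak solution $g$ with the same density as $f$ on $[0,t_0]$. The two solutions then have the same smooth force. Thus $g_0$ is a twin precisely when its transport along the characteristics of $f$ has density $\rho$.

A function has \emph{tails of order $\alpha$} if it is bounded by $Ce^{-c|v|^\alpha}$ for some $C,c>0$. We call $f_0$ \emph{$\alpha$-identifiable} if, for every $t_0>0$, it has no twin on $[0,t_0]$ with tails of order $\alpha$.

\section{Identifiability from the burn-in and its limits}

\subsection{Guarantees for modulated equilibria}
Let $\mu\ge0$ be an even Schwartz function, and consider
\begin{equation}\label{eq:data}
f_0=\mu(v)\big(1+\eps\eta(x)\big),\qquad \eta(x)=\sum_{k\ge1}a_k\cos(kx+\phi_k),\qquad a_k\ge0,
\end{equation}
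where $\eta\ne0$ is smooth and $|\eps|\le1/\|\eta\|_\infty$.

\begin{theorem}\label{thm:explicit}
The following statements hold when all $\phi_k=0$, and also for almost every choice of independent uniform phases.
\begin{enumerate}
\item[(a)] If $\mu$ is a finite mixture of Gaussians and $\eta$ is a trigonometric polynomial, then $f_0$ is $2$-identifiable for all $\eps$ outside a set of Hausdorff dimension zero.
\item[(b)] If $\mu$ has tails of order $1$ and unbounded support, and $a_k\ge e^{-Ck}$ for some $C$ and all $k$, then $f_0$ is $1$-identifiable for all $\eps$ outside a set of Hausdorff dimension zero.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof1}.

Part (a) covers the usual benchmarks for Landau damping and the two-stream instability. It also covers the two-mode, random-phase family simulated in~\cite{XLM26a}, although it does not certify any one prescribed amplitude. Neither smallness nor stability is assumed. An exceptional set is necessary, as $\eps=0$ shows.

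\subsection{The sharp threshold in the velocity tails}
For $\alpha>0$, let $\X_\alpha$ consist of the data $e^{-\jap v^\alpha}a(x,v)$, where $a$ and all its derivatives are bounded and $\inf a>0$. Give it the topology of uniform convergence of $a$ and of each derivative. It is a convex open subset of a Fr\'echet space.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(a)] Let $\alpha\ge1$. The $1$-identifiable data contain a dense $G_\delta$ subset of $\X_\alpha$. Moreover, there is $f_*\in\X_\alpha$ such that, for every $f_0\in\X_\alpha$, the datum $(1-\eps)f_0+\eps f_*$ is $1$-identifiable for all $\eps\in[0,1]$ outside a set of Hausdorff dimension zero.
\item[(b)] Let $0<\alpha<1$. For every $f_0\in\X_\alpha$ there is $t_0>0$ such that every neighborhood of $f_0$ in $\X_\alpha$ contains twins of $f_0$ on $[0,t_0]$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof2}.

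Algebraic tails allow a twin to lie near a prescribed and quite different profile.

\begin{theorem}\label{thm:penrose}
Let $r\ge1$ be an integer, and let $\mu\ne\mu^\sharp$ be positive Schwartz profiles with the same moments of orders $0,\dots,2r-1$. Fix $T,\kappa>0$ and an integer $m\ge0$. Every regular datum $f_0$ sufficiently close to $\mu$ in the Schwartz topology has a smooth positive twin $g_0$ on $[0,T]$ such that
\[
\max_{|\beta|\le m}\ \sup_{x,v}\ \jap v^{2r}\big|\pt^\beta(g_0-\mu^\sharp)\big|\le\kappa .
\]
The velocity moments of $f$ and $g$ of orders $0,\dots,2r-2$ agree at every point of $[0,T]\times\T$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof3}.

For example, take $r=2$, an unstable symmetric two-stream profile, and the Maxwellian with the same mass and temperature. The density, current and pressure of every sufficiently small perturbation of either one are reproduced exactly on $[0,T]$ by a small perturbation of the other.

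\subsection{Consequence for imitation learning}\label{sec:imitation}

\begin{corollary}\label{cor:sensors}
Let the prior $\nu_0$ be carried by a Borel set of regular, $\alpha$-identifiable data with tails of order $\alpha$. Let $A(f_0)$ be any square-integrable Borel function with values in a separable Hilbert space. For fixed $t_0>0$ and $\sigma_\rho$,
\[
\inf_\pi\ \mathbb E\,\big\|\pi(\mathcal D[0,t_0])-A(f_0)\big\|^2\longrightarrow0\qquad\text{as }N\to\infty,\ \Delta t\to0,
\]
where the infimum is over measurable policies.
\end{corollary}
\noindent The proof is in Section~\ref{sec:proof4}.

One may take $A$ to be the mean velocity profile, or the control sequence of an expert that uses the full state. By Theorem~\ref{thm:threshold}(a) and its proof, any prior on $\X_\alpha$ with $\alpha\ge1$ meets the hypothesis once the datum is mixed with $f_*$, using an arbitrarily small independent weight that has a density. In contrast, a window lying after the burn-in never distinguishes $f_{t_0}$ from $f_{t_0}+\nu(v)$ when $\int\nu=0$. A sliding window thus discards information that later readings do not restore.

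\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{sec:proof1}
We attach a sequence $(w_n)$ to each datum. A twin limits the growth of this sequence, and we show that the limit is exceeded. All series in $1/u$ or $1/\lambda$ below are formal.

The moments $M_n=\int v^nf\,dv$ satisfy
\begin{equation}\label{eq:moments}
\pt_tM_n+\pt_xM_{n+1}=nFM_{n-1}.
\end{equation}
With $G_f=\sum_{n\ge0}M_nu^{-n-1}$ and $\mathcal L=\pt_t+u\pt_x+F\pt_u$, this reads $\mathcal LG_f=\pt_x\rho$. There is a unique series $U=\lambda+Z$, $Z=\sum_{n\ge0}Z_n(t,x)\lambda^{-n-1}$, with all $Z_n$ of zero mean in $x$, that solves
\begin{equation}\label{eq:burgers}
\pt_tU+U\pt_xU=F.
\end{equation}
Indeed, this equation is the recursion
\begin{equation}\label{eq:rec}
\pt_xZ_0=F,\qquad \pt_xZ_{n+1}=-\pt_tZ_n-\tfrac12\pt_x\sum_{a+b=n-1}Z_aZ_b,
\end{equation}
whose right sides have zero mean. Define
\[
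W=G_f(t,x,U)-\pt_x^2U=\sum_{n\ge0}W_n\lambda^{-n-1},\qquad w_n=\frac1{2\pi}\int_\T W_n(0,x)e^{-ix}\,dx .
\]
The chain rule gives $(\pt_t+U\pt_x)[G_f(t,x,U)]=\pt_x\rho$. Differentiate~\eqref{eq:burgers} twice in $x$ and subtract. Since $\pt_x^2F=\pt_x\rho$, we obtain
\begin{equation}\label{eq:W}
(\pt_t+U\pt_x)W=3\,\pt_xZ\,\pt_x^2Z,\qquad W_0=\bar\rho .
\end{equation}
Eliminating a time derivative by~\eqref{eq:moments} raises the degree in $f$ by at most one. Hence $Z_n(0,\cdot)$ and $w_n$ are continuous polynomials in $f_0$ of degree at most $n+1$.

Call a sequence $(c_n)$ of numbers or bounded functions of $x$, or a Laurent series $\sum c_n\lambda^{-n}$, \emph{$\alpha$-tame} if $\|c_n\|_\infty\le(An^{1/\alpha})^n$ for some $A$ and all $n\ge1$.

\begin{lemma}\label{lem:criterion}
Let $\alpha\ge1$. If a regular datum and one of its twins both have tails of order $\alpha$, then each Fourier coefficient of $W(0,\cdot)$ is an $\alpha$-tame series. In particular, $(w_n)$ is $\alpha$-tame.
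\end{lemma}

\begin{lemma}\label{lem:polar}
Let $P_n$ be polynomials in one variable with $\deg P_n\le n+1$. Either there is $A$ such that all coefficients of $P_n$ are at most $(An^{1/\alpha})^n$ in modulus for all $n\ge1$, or the set of real $\eps$ for which $(P_n(\eps))$ is $\alpha$-tame has Hausdorff dimension zero.
\end{lemma}

To compute coefficients, evaluate the polynomials $w_n$ at $\mu(v)(1+\sum_{k\ne0}z_ke^{ikx})$, with finitely many nonzero complex $z_k$. For a monomial $z^\mm=\prod z_k^{m_k}$, put
\[
|\mm|=\sum_k m_k,\quad p_\mm=\sum_{k>0}km_k,\quad q_\mm=\sum_{k<0}|k|m_k,\quad k_\mm=p_\mm-q_\mm,\quad \gamma_\mm=p_\mm^2+q_\mm^2 .
\]
By translation invariance, $w_n=\sum_{k_\mm=1}w_{n,\mm}z^\mm$. Set $B_\mm(Y)=\sum_nw_{n,\mm}Y^n/n!$ and $\mu_n=\int v^n\mu\,dv$.

\begin{lemma}\label{lem:quadratic}
For $j\ge1$ and even $n\ge2$, the coefficient $c_{n,j}$ of $z_{j+1}z_{-j}$ in $w_{n+2}$ satisfies $c_{n,j}\ge3\mu_0\mu_nj^{n-2}$.
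\end{lemma}

\begin{lemma}\label{lem:allorders}
Let $\mu$ be an even finite mixture of Gaussians with largest variance $\theta$. If $k_\mm=1$ and $|\mm|\ge2$, then $B_\mm$ is entire and positive for large $Y$, and
$\log B_\mm(Y)=\frac\theta2\gamma_\mm Y^2+O(Y)$ as $Y\to+\infty$.
\end{lemma}

These lemmas are proved below. For the data~\eqref{eq:data} we have $z_{\pm k}=\frac12\eps a_ke^{\pm i\phi_k}$. Let $w_n^{[m]}(\phi)$ be the coefficient of $\eps^m$ in $w_n$. By Lemmas~\ref{lem:criterion} and~\ref{lem:polar}, it suffices to show that no $A$ satisfies
\begin{equation}\label{eq:bad}
|w_n^{[m]}(\phi)|\le(An^{1/\alpha})^n\qquad\text{for all }m\text{ and all }n\ge1,
\end{equation}
with $\alpha=2$ in (a) and $\alpha=1$ in (b).

\emph{Part (a).} Let $d$ be the greatest common divisor of the $k$ with $a_k>0$. The change of variables $(t',x',f')=(dt,dx,f/d^2)$ preserves $U$ and divides $W$ by $d^2$. Using the $d$-th Fourier coefficient in Lemma~\ref{lem:criterion}, we may therefore assume $d=1$. There are then monomials in the active variables with $k_\mm=1$ and arbitrarily large $|\mm|=m$. They satisfy $\gamma_\mm\ge m^2/2$.

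For $\phi=0$, the series $\sum_nw_n^{[m]}Y^n/n!$ is a finite positive combination of the corresponding $B_\mm$. By Lemma~\ref{lem:allorders}, it exceeds $e^{\theta m^2Y^2/5}$ for large $Y$. But~\eqref{eq:bad} would bound it by $Ce^{A'Y^2}$ with $A'$ independent of $m$. So~\eqref{eq:bad} fails at $\phi=0$.

Next, $w_n^{[m]}$ is a trigonometric polynomial of degree at most $n+1$ in each of finitely many phases. For a set $S$ of positive measure, such polynomials satisfy $\sup|P|\le C_S^{n+1}\sup_S|P|$~\cite{FM06}. If~\eqref{eq:bad} held with one $A$ on a set of positive measure, it would hold at $\phi=0$ with a larger $A$. Taking a union over integer $A$ shows that it fails almost everywhere.

\emph{Part (b).} By continuity of $w_{n+2}$ in the datum,
\[
w_{n+2}^{[2]}=\tfrac14\sum_{j\ge1}c_{n,j}\,a_ja_{j+1}\,e^{i(\phi_{j+1}-\phi_j)} .
\]
Let $n$ be even. For zero phases, the sum is at least its term $j=n$. For random phases, the differences $\phi_{j+1}-\phi_j$ are independent and uniform. Conditioning on those with $j\ne n$, the modulus of the sum is below $n^{-2}$ times the modulus of that term with probability $O(n^{-2})$. By Borel--Cantelli and Lemma~\ref{lem:quadratic}, in both cases
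\[
|w_{n+2}^{[2]}|\ge\tfrac34\mu_0\mu_n\,e^{-C(2n+1)}n^{n-4}\qquad\text{for all large even }n .
\]
Since $\mu$ has unbounded support, $\mu_n^{1/n}\to\infty$ along even $n$. This contradicts~\eqref{eq:bad}. \qed

\subsubsection{Proof of Lemma~\ref{lem:criterion}}
We use the standard closure properties of Gevrey series. Tameness is preserved by sums, products, averaging in $x$, real powers of series with leading term $1$, and substitution or inversion of series $\lambda+O(1)$. To see this, note that the $n$-th output coefficient involves only input coefficients of index $j\le n+O(1)$. For $j\ge1$ these are bounded by $R^j$, with $R=Cn^{1/\alpha}$. After truncation and rescaling of $\lambda$ by $R$, the operations act on holomorphic functions with uniform bounds near infinity. Cauchy's estimate bounds the output coefficient by $(C'R)^{n+O(1)}$.

Let $h=g-f$ be the difference of the two solutions, with moments $m_n$. Velocities change by a bounded amount on $[0,t_0]$, so $h$ has tails of order $\alpha$ there. The $m_n$ are weakly continuous in time and satisfy~\eqref{eq:moments} in distributions, with $m_0=0$. They are smooth by induction, because~\eqref{eq:moments} expresses both $\pt_xm_{n+1}$ and $\frac{d}{dt}\int m_{n+1}\,dx$ through lower moments. The tail bounds make $G_h$ and $G_f$ tame at $t=0$.

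As $\alpha\ge1$, the Fourier transform of $h_0(x,\cdot)$ is analytic in a strip. Since $h_0\ne0$, some moment is nonzero. Let $m_\ell$, $\ell\ge1$, be the first one that does not vanish identically on $[0,t_0]\times\T$. Equation~\eqref{eq:moments} with $n=\ell-1$ gives $\pt_xm_\ell=0$, and its average with $n=\ell$ gives $\pt_tm_\ell=0$. Thus $m_\ell$ is a nonzero constant, and
\[
Q=(G_h/m_\ell)^{-1/(\ell+1)}=u+O(1)
\]
is well defined. The operator $\mathcal L$ is a derivation and $\mathcal LG_h=\pt_xm_0=0$, so $\mathcal LQ=0$.

Let $V(t,x;\lambda)$ be the inverse series of $Q$. Differentiating $Q(t,x,V)=\lambda$ shows that $V$ solves~\eqref{eq:burgers}. Its spatial mean $\bar V(\lambda)$ is independent of $t$, because $F$ has zero mean. Hence $V\circ\bar V^{-1}$ solves~\eqref{eq:burgers} and has mean $\lambda$. Its coefficient of $\lambda^0$ is constant in $x$ by~\eqref{eq:burgers}, and so vanishes. By uniqueness, $V\circ\bar V^{-1}=U$.

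It follows that $U$ and $G_f(0,x,U)$ are tame at $t=0$. The $k$-th Fourier coefficient of $\pt_x^2U$ is $-k^2$ times that of $U$, which finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:polar}}
The set in question is the union over integers $A\ge1$ of the compact sets
\[
K_A=\{\eps\in[-A,A]:\ |P_n(\eps)|\le(An^{1/\alpha})^n\text{ for all }n\ge1\}.
\]
If all of them are polar, their union has Hausdorff dimension zero. If some $K_A$ is not polar, Bernstein's lemma~\cite[Theorem~5.5.7]{Ran95} gives a constant $C$ such that $\sup_{|z|\le1}|P(z)|\le C^{\deg P}\sup_{K_A}|P|$ for every polynomial $P$. Cauchy's estimate then bounds the coefficients. \qed

\subsubsection{Proof of Lemma~\ref{lem:quadratic}}
We pass to imaginary time, where the relevant terms have a sign. Replace each function of $t$ by its Taylor series at $0$, put $t=i\tau$, and apply the Borel transform, which sends $u^{-n-1}$ or $\lambda^{-n-1}$ to $y^n/n!$. Products become convolutions $(A*B)(y)=\int_0^yA(y')B(y-y')\,dy'$.

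Let $\wh G_\mm,\wh Z_\mm,\wh W_\mm$ and $\rho_\mm$ be the coefficients of $z^\mm e^{ik_\mm x}$ in the transforms of $G_f,Z,W$ and in $\rho$. Then $\rho_\mm(\tau)=\wh G_\mm(\tau,0)$, and $B_\mm(Y)=\wh W_\mm(0,Y)$ when $k_\mm=1$. Put $\wh\mu(y)=\sum\mu_ny^n/n!$. All sums below are over $\ma+\mb=\mm$. Equation~\eqref{eq:moments} becomes
\begin{equation}\label{eq:G}
(\pt_\tau-k_\mm\pt_y)\wh G_\mm=y\sum_{k_\ma\ne0}\frac{\rho_\ma}{k_\ma}\wh G_\mb,\qquad \wh G_\mm(0,y)=\mathbf 1_{|\mm|\le1}\,\wh\mu(y).
\end{equation}
For $k_\mm\ne0$, equations~\eqref{eq:rec} and~\eqref{eq:W} become
\begin{align}
(\pt_\tau-k_\mm\pt_y)\wh Z_\mm&=\sum_{k_\ma k_\mb\ne0}k_\mb\,\wh Z_\ma*\wh Z_\mb,&\wh Z_\mm(\tau,0)&=-\rho_\mm/k_\mm^2,\label{eq:Zhat}\\
(\pt_\tau-k_\mm\pt_y)\wh W_\mm&=\sum_{k_\ma k_\mb\ne0}k_\mb\,\wh Z_\ma*(\wh W_\mb+3k_\ma k_\mb\wh Z_\mb),&\wh W_\mm(\tau,0)&=0.\label{eq:What}
\end{align}
The last two equations are solved by the formula
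\begin{equation}\label{eq:char}
(\pt_\tau-k\pt_y)A=S\quad\Longrightarrow\quad A(\tau,y)=A(\tau+\tfrac yk,0)-\frac1k\int_0^yS(\tau+\tfrac\sigma k,y-\sigma)\,d\sigma .
\end{equation}
For the first, set $\Gamma_\mm(\tau,\xi)=\wh G_\mm(\tau,\xi-k_\mm\tau)$. Then $\rho_\mm(\tau)=\Gamma_\mm(\tau,k_\mm\tau)$ and
\begin{equation}\label{eq:Gamma}
\Gamma_\mm(\tau,\xi)=\mathbf 1_{|\mm|\le1}\wh\mu(\xi)+\sum_{k_\ma\ne0}\int_0^\tau\frac{\xi-k_\mm\sigma}{k_\ma}\,\rho_\ma(\sigma)\,\Gamma_\mb(\sigma,\xi-k_\ma\sigma)\,d\sigma .
\end{equation}
When $k_\mm\ne0$, separating the term $\ma=\mm$ gives the Volterra equation
\begin{equation}\label{eq:volterra}
\rho_\mm(\tau)=S_\mm(\tau)+\int_0^\tau(\tau-\sigma)\,\wh\mu\big(k_\mm(\tau-\sigma)\big)\rho_\mm(\sigma)\,d\sigma,
\end{equation}
where $S_\mm$ collects the other terms of~\eqref{eq:Gamma} at $\xi=k_\mm\tau$. Since $\wh\mu$ is even, \eqref{eq:G} is invariant under $(\tau,y)\mapsto(-\tau,-y)$ and under $(k,y)\mapsto(-k,-y)$. Hence $\rho_\mm$ is even, and is unchanged when all wave numbers in $\mm$ change sign.

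If $z^\mm=z_k$, write $\rho_k$ for $\rho_\mm$. Then $\wh W_\mm=0$ and $\wh Z_\mm=-\rho_k(\tau+y/k)/k^2$. Also $S_\mm=\wh\mu(k\tau)$, so by~\eqref{eq:volterra} the Taylor coefficients of $\rho_k$ dominate the nonnegative coefficients of $\wh\mu(k\tau)$.

Now take $z^\mm=z_pz_{-q}$ with $p=j+1$ and $q=j$. The two terms in~\eqref{eq:What} have total coefficient $3(pq^2-p^2q)=-3pq$. Formula~\eqref{eq:char} gives
\begin{equation}\label{eq:beat}
B_\mm(Y)=\frac3{pq}\iint_{\substack{y_1,y_2\ge0\\ y_1+y_2\le Y}}\rho_p\Big(\sigma+\frac{y_1}p\Big)\rho_{-q}\Big(\sigma-\frac{y_2}q\Big)\,dy_1dy_2,\qquad \sigma=Y-y_1-y_2 .
\end{equation}
Expand both factors. Only even powers occur, with nonnegative coefficients, so every contribution is nonnegative. Keep degree $n$ in the first factor and degree $0$ in the second. Since $\iint\sigma^n=n!\,Y^{n+2}/(n+2)!$, we get $c_{n,j}\ge3\mu_0\mu_np^{n-1}/q$. \qed

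\subsubsection{Proof of Lemma~\ref{lem:allorders}}
Now $\wh\mu$ is entire, increasing on $[0,\infty)$, and satisfies $\log\wh\mu(y)=\theta y^2/2+O(1+|y|)$ on $\R$. By induction on $|\mm|$, equations~\eqref{eq:Zhat}--\eqref{eq:volterra} have entire solutions, whose Taylor series are the formal series above. Constants below may depend on $\mm$.

\paragraph{Upper bound on the density.}
For $\tau\ge0$, let
\[
\Phi_\mm(\tau,\xi)=\max\big\{(\xi-r+s)^2+r^2+s^2:\ 0\le r\le p_\mm\tau,\ 0\le s\le q_\mm\tau\big\}.
\]
For $\ma+\mb=\mm$ and $0\le\sigma\le\tau$, we have
\begin{equation}\label{eq:Phi}
\gamma_\ma\sigma^2+\Phi_\mb(\sigma,\xi-k_\ma\sigma)\le\Phi_\mm(\tau,\xi),\qquad \Phi_\mm(\tau,k_\mm\tau)\le\gamma_\mm\tau^2 .
\end{equation}
The first inequality follows on replacing $(r,s)$ by $(r+p_\ma\sigma,s+q_\ma\sigma)$. The second follows from $(k_\mm\tau-r+s)^2\le(p_\mm\tau-r)^2+(q_\mm\tau-s)^2$. We claim that
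\begin{equation}\label{eq:upper}
|\Gamma_\mm(\tau,\xi)|\le e^{\frac\theta2\Phi_\mm(\tau,\xi)+C(1+\tau+|\xi|)},\qquad |\rho_\mm(\tau)|\le e^{\frac\theta2\gamma_\mm\tau^2+C(1+\tau)} .
\end{equation}
This is clear for $\mm=0$. By induction and~\eqref{eq:Phi}, every term of~\eqref{eq:Gamma} other than $\ma=\mm$ obeys the first bound. If $k_\mm=0$, that term is absent and we are done. Otherwise $S_\mm$ obeys the second bound. Since $k_\mm^2(\tau-\sigma)^2+\gamma_\mm\sigma^2\le\gamma_\mm\tau^2$, Gr\"onwall's inequality applied to $e^{-\theta\gamma_\mm\tau^2/2}|\rho_\mm|$ in~\eqref{eq:volterra} gives the bound on $\rho_\mm$. This in turn bounds the remaining term of~\eqref{eq:Gamma}.

\paragraph{Lower bound for wave numbers of one sign.}
Suppose $\mm\ne0$ and $q_\mm=0$, and write $p=p_\mm$. By induction in~\eqref{eq:Gamma} and~\eqref{eq:volterra}, all terms are nonnegative in the region $\xi\ge p\tau\ge0$. So $\Gamma_\mm$ is nonnegative and nondecreasing in $\tau$ there. Also $\rho_\ma\ge\mu_0$ when $|\ma|=1$. Keeping one such term in~\eqref{eq:Gamma} at each step gives
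\[
\Gamma_\mm(\tau,\xi)\ge c\,\tau^{|\mm|-1}\wh\mu(\xi-p)\qquad\text{for }0\le\tau\le1,\ \xi\ge p+1 .
\]
For $\tau\ge2$ we have $\rho_\mm(\tau)\ge\Gamma_\mm(1,p\tau)$. Together with evenness, this yields
\begin{equation}\label{eq:lower}
\rho_\mm\ge0\ \text{ on }\R,\qquad \rho_\mm(\tau)\ge e^{\frac\theta2\gamma_\mm\tau^2-C\tau}\quad\text{for }\tau\ge2 .
\end{equation}
By reflection, \eqref{eq:lower} also holds when $p_\mm=0$.

\paragraph{The dominant interaction.}
Say that $A(\tau,y)$ has \emph{type at most $\gamma$} if $|A|\le e^{\theta\gamma R^2/2+C(1+R)}$ whenever $y\ge0$ and $|\tau|+y\le R$. Types add under convolution. Formula~\eqref{eq:char} does not increase them, since $|k|\ge1$. By~\eqref{eq:upper} and induction, $\wh Z_\mm$ and $\wh W_\mm$ have type at most $\gamma_\mm$ whenever $k_\mm\ne0$.

Write $\mm=\mm^++\mm^-$, separating positive and negative wave numbers. For a splitting into nonzero parts,
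\[
\gamma_\ma+\gamma_\mb=\gamma_\mm-2(p_\ma p_\mb+q_\ma q_\mb).
\]
This is at most $\gamma_\mm-2$ unless $\{\ma,\mb\}=\{\mm^+,\mm^-\}$. In particular, if $\mm$ has wave numbers of only one sign, then $\wh W_\mm$ and $\wh Z_\mm+\rho_\mm(\tau+y/k_\mm)/k_\mm^2$ have type at most $\gamma_\mm-2$.

Finally let $k_\mm=1$ and $|\mm|\ge2$, so that both $\mm^\pm$ are nonzero. Up to an error of type at most $\gamma_\mm-2$, the right side of~\eqref{eq:What} is $-3p_\mm q_\mm\wh Z_{\mm^+}*\wh Z_{\mm^-}$. Up to an error of the same type, $B_\mm$ is therefore given by~\eqref{eq:beat} with $(p,q)=(p_\mm,q_\mm)$ and with $\rho_{\mm^+},\rho_{\mm^-}$ in place of $\rho_p,\rho_{-q}$. By~\eqref{eq:lower} the integrand is nonnegative, and the region $y_1,y_2\le1$ contributes at least $e^{\theta\gamma_\mm Y^2/2-CY}$ for large $Y$. This dominates the error and matches the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof2}
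\emph{Part (a).} Take $\mu=e^{-\jap v^\alpha}$ and $\eta=\sum e^{-k}\cos kx$. The proof of Theorem~\ref{thm:explicit}(b) gives a datum $f_*\in\X_\alpha$ for which $(w_n)$ is not $1$-tame. Apply Lemma~\ref{lem:polar} to $P_n(\eps)=w_n((1-\eps)f_0+\eps f_*)$. Its first alternative would make $(P_n(1))$ tame, so the second holds. Lemma~\ref{lem:criterion} then gives the claim about mixtures.

In particular, data with non-tame $(w_n)$ are dense. The closed sets $\{f_0:|w_n|\le(An)^n\text{ for all }n\ge1\}$, $A\in\mathbb N$, are thus nowhere dense, and every datum outside their union is $1$-identifiable.

\emph{Part (b).} We need a first integral that is holomorphic in the velocity.

\begin{lemma}\label{lem:holo}
Fix $T,\delta>0$. For each real force $F$ of zero spatial mean in a neighborhood of $0$ in $C^\infty([0,T]\times\T)$, there is a function $\Lambda(t,x,z)$ on $[0,T]\times\T\times\{\im z\ge0\}$ with the following properties.
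\begin{enumerate}
\item[(i)] For $\im z>0$, it is holomorphic in $z$ and $\im\Lambda>0$.
\item[(ii)] For real $z=v$, it solves $(\pt_t+v\pt_x+F\pt_v)\Lambda=0$.
\item[(iii)] We have $|\Lambda/(z+i\delta)-1|\le\frac12$. This function and each of its $(x,z)$-derivatives are bounded, and tend uniformly to $0$ as $F\to0$.
\end{enumerate}
\end{lemma}
\noindent Appendix~\ref{app:holo} contains the proof.

Suppose $\Psi$ is holomorphic in the upper half-plane, smooth up to the boundary, and $O(\jap z^{-2r})$ with $r\ge1$. Then $h=\re\Psi(\Lambda)$ is constant along characteristics. Closing the contour in the upper half-plane gives
\begin{equation}\label{eq:ghost}
\int v^nh(t,x,v)\,dv=0\qquad\text{for }0\le n\le2r-2 .
\end{equation}
So if $F$ is the force of a solution $f$, then $f+h$ solves~\eqref{eq:vp} with the same density.

Now let $f_0\in\X_\alpha$, with force $F$. In the variables $t'=t/t_0$ and $v'=t_0v$, the force is $t_0^2F(t_0t',x)$. It tends to $0$ in $C^\infty([0,1]\times\T)$ as $t_0\to0$. Apply Lemma~\ref{lem:holo} to it with $T=\delta=1$, and take
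\[
\Psi(z)=\exp\big(-(1-iz)^\beta\big),\qquad\alpha<\beta<1 .
\]
On the upper half-plane, $\re(1-iz)^\beta\ge\cos(\pi\beta/2)|1-iz|^\beta$. Hence $h_0(x,v)=\re\Psi(\Lambda(0,x,t_0v))$ and all its derivatives are $O(e^{-c|v|^\beta})$. For small $t_0$ it is nonzero, since $h_0(x,0)$ is close to $\Psi(i)>0$. For all small $\eps\ne0$, the datum $f_0+\eps h_0$ belongs to $\X_\alpha$ and is a twin of $f_0$. \qed

\subsection{Proof of Theorem~\ref{thm:penrose}}\label{sec:proof3}
For $\kappa'>0$, put
\[
\Psi(z)=\frac1{\pi i}\int\frac{(\mu^\sharp-\mu)(v)}{v-z}\,dv+\frac{\kappa'}{(z+i)^{2r}} .
\]
The moment conditions give $\Psi^{(j)}=O(\jap z^{-2r-j})$ on the closed upper half-plane for every $j$. By the Plemelj formula, on the real axis
\[
\mu+\re\Psi=\mu^\sharp+\kappa'\re(v+i)^{-2r}=:\mu^\flat .
\]
We have $\re(v+i)^{-2r}\sim v^{-2r}$ at infinity, and $\mu^\sharp$ is bounded below on compact sets. So we can fix $\kappa'$ small enough that $\mu^\flat\ge c\jap v^{-2r}$ and that $\mu^\flat$ is within $\kappa/2$ of $\mu^\sharp$ in the weighted norm of the theorem.

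In that norm, $\Psi(v+i\delta)\to\Psi(v)$ as $\delta\to0$. For fixed $\delta$, let $f_0\to\mu$. Then $F\to0$ in $C^\infty([0,T]\times\T)$, and Lemma~\ref{lem:holo}(iii) with the chain rule gives $\Psi(\Lambda(0,\cdot))\to\Psi(v+i\delta)$ in the same norm. Choosing first $\delta$ and then the neighborhood of $\mu$, we make $g_0=f_0+\re\Psi(\Lambda(0,\cdot))$ as close to $\mu^\flat$ as we wish. It is then positive, differs from $f_0$, and is within $\kappa$ of $\mu^\sharp$. Identity~\eqref{eq:ghost} gives the remaining claims. \qed

\subsection{Proof of Corollary~\ref{cor:sensors}}\label{sec:proof4}
Let $(\varphi_j)$ be dense in $C([0,t_0]\times\T)$. The map $\Theta(f_0)=(\iint\rho\varphi_j)_j$ is continuous on the Polish space of regular data, and is injective on the Borel set carrying $\nu_0$. An injective Borel map between standard Borel spaces has a Borel inverse on its image~\cite[Section~15.A]{Kec95}. So $A$ is almost surely a Borel function of $\Theta$. It can therefore be approximated in $L^2(\nu_0)$ by bounded continuous functions of finitely many coordinates of $\Theta$.

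Each coordinate is the limit in probability of the corresponding Riemann sum of noisy readings, since the noise contributes variance $O(\sigma_\rho^2\Delta t/N)$. Substitute these sums into the approximating function and use bounded convergence. \qed

\section{Discussion}
For generic data with exponential or lighter tails, a short stretch of uncontrolled density history contains all of the expert's privileged information. Field cancellation removes access to part of it. With stretched exponential tails, even the nonlinear dynamics leave the state ambiguous over short windows.

Our results concern exact identifiability. They give no stability estimate, and Corollary~\ref{cor:sensors} gives no rate in the number of sensors. Since the proof uses moments of arbitrarily high order, we expect reconstruction to be severely ill-conditioned. We also do not determine the exceptional set. Homogeneous equilibria have twins, and so do BGK waves~\cite{BGK57} with untrapped particles, which can be redistributed between the two directions of travel. It is open whether travelling waves are the only regular solutions with Gaussian tails that have a twin with Gaussian tails.

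\appendix
\section{Proof of Lemma~\ref{lem:holo}}\label{app:holo}
We construct a positive solution of the transport equation whose density is constant in $x$, and then take its Cauchy transform.

Extend $F$ in time by a continuous linear extension operator, so that it has zero spatial mean and compact support in $J\times\T$, where $J=(-1,T+1)$. A quantity is called \emph{small} if it is finite and tends to $0$ as $F\to0$ in $C^\infty$. Each seminorm is treated separately. Let $\mathcal S_2$ be the space of functions whose $(x,v)$-derivatives of every order, including zero, are $O(\jap v^{-2})$ uniformly in $t\in\bar J$ and $x$.

Write $(X,V)(t';t,x,v)$ for the characteristic through $(x,v)$ at time $t$. For bounded times, $X-x-(t'-t)v$ and all its $(x,v)$-derivatives are small in $C^2$ with respect to $t'$, uniformly in $(x,v)$.

\paragraph{Parametrizing characteristics by their displacement.}
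For $t\in\bar J$, $|s|\le T+3$ and $x,y\in\R$, consider
\[
\omega''(r)=s^2F\big(t+rs,\,x+ry+\omega(r)\big),\qquad\omega(0)=\omega(1)=0 .
\]
If $(T+3)^2\|\pt_xF\|_\infty<1$, this has a unique solution by contraction. Differentiating the equation shows that $\omega$ and all its derivatives in $(t,s,x,y)$ are uniformly small in $C^2[0,1]$. For $s\ne0$, it describes the characteristic from $(t,x)$ to $(t+s,x+y)$ on the universal cover. The initial velocity is $v=(y+\omega'(0))/s$, and the final velocity is $(y+\omega'(1))/s$. Since $\omega'(0)=-\int_0^1(1-r)\omega''\,dr$,
\[
s\,\pt_yv=1-s^2b,\qquad b(t,s,x,y)=\int_0^1(1-r)(r+\pt_y\omega)\,\pt_xF(t+rs,x+ry+\omega)\,dr .
\]
So $y\mapsto v$ is a diffeomorphism of $\R$ for small $F$.

Expand $F$ in its Fourier series. Then $b$ is a sum over $k\ne0$ of integrals of $e^{ikry}$ against amplitudes that vanish at $r=0$ and $r=1$. Their $C^2$ norms are small and decay rapidly in $k$. These properties survive differentiation in the parameters. Two integrations by parts show that $\jap y^2\pt^\beta b$ is uniformly small for every derivative $\pt^\beta$ in $(t,s,x,y)$. Likewise, since $F$ has zero mean, one integration by parts gives $|\omega'(0)|\le Cs^2\jap y^{-1}$. With $\tilde v=y/s$, this implies
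\begin{equation}\label{eq:vtilde}
|v-\tilde v|\le C\jap{\tilde v}^{-1}.
\end{equation}

\paragraph{An approximate solution.}
Let $P(v)=\delta/(\pi(v^2+\delta^2))$ and $p_1(t,x,v)=P(V(-2;t,x,v))$. This function is constant along characteristics, and $p_1-P$ is small in $\mathcal S_2$. With $s=-2-t\le-1$,
\[
\int p_1\,dv=\int P\Big(\frac{y+\omega'(1)}s\Big)\frac{1-s^2b}{|s|}\,dy=:1+R(t,x).
\]
Since $P^{(j)}=O(\jap v^{-2-j})$, we may differentiate under the integral. Thus $R$ is small in $C^\infty(\bar J\times\T)$.

\paragraph{A family of corrections.}
For $\psi\in C_c^\infty(J\times\T)$ with zero spatial mean, put
\[
p_\psi(t,x,v)=\int\psi\big(t',X(t';t,x,v)\big)\,dt' .
\]
This is also constant along characteristics. Expanding $\psi$ in Fourier modes and integrating by parts twice in $t'$ bounds each $\mathcal S_2$ seminorm of $p_\psi$ by a $C^m$ norm of $\psi$. We claim that
\begin{equation}\label{eq:normal}
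\int p_\psi\,dv=2\pi|\pt_x|^{-1}\psi-K\psi,\qquad K\psi(t,x)=\iint|s|\,b(t,s,x,y)\,\psi(t+s,x+y)\,dy\,ds .
\end{equation}
To prove this, insert a smooth cutoff $\zeta(v/L)$, with $\zeta=1$ near $0$, and change variables from $v$ to $\tilde v$ for each $s=t'-t\ne0$. The cut-off integral equals
\[
\iint\zeta(v/L)\,\psi(t+s,x+s\tilde v)\,(1-s^2b)\,d\tilde v\,ds .
\]
By~\eqref{eq:vtilde}, replacing $\zeta(v/L)$ with $\zeta(\tilde v/L)$ costs $O(1/L)$. Let $L\to\infty$. The term containing $b$ tends to $-K\psi$ by dominated convergence. In the other term, Fourier inversion multiplies the $k$-th mode of $\psi$ by $2\pi/|k|$. This proves~\eqref{eq:normal}.

\paragraph{Making the density constant.}
Fix $\chi\in C_c^\infty(J)$ equal to $1$ on $[0,T]$, and consider on $\bar J\times\T$ the equation
\begin{equation}\label{eq:phi}
2\pi\varphi=|\pt_x|K(\chi\varphi)-|\pt_x|R .
\end{equation}
In the variables $(t',x')=(t+s,x+y)$, the kernel of $K$ is $|t'-t|\,b$. It absorbs any number of $x$-derivatives and one $t$-derivative, and remains integrable and small. Further $t$-derivatives can first be shared between $b$ and $\psi$ using~\eqref{eq:normal}. Hence $\varphi\mapsto|\pt_x|K(\chi\varphi)$ has small norm from $C^m$ to $C^{m+1}$, for each $m$.

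A Neumann series solves~\eqref{eq:phi} in $C^0$. The solution is real and has zero spatial mean, and by induction it is small in every $C^m$. Put $p=p_1+p_{\chi\varphi}$. By~\eqref{eq:normal} and~\eqref{eq:phi}, $\int p\,dv$ is independent of $x$ for $t\in[0,T]$. Also $p-P$ is small in $\mathcal S_2$, so $p>0$ for small $F$.

\paragraph{The Cauchy transform.}
For $\im z>0$, let $\mathcal C(t,x,z)=\int p(t,x,v)(v-z)^{-1}dv$. Then $\im\mathcal C>0$, and for $t\in[0,T]$
\[
(\pt_t+z\pt_x+F\pt_z)\,\mathcal C=\int\frac{(z-v)\pt_xp}{v-z}\,dv=-\pt_x\!\int p\,dv=0 .
\]
The Cauchy transform commutes with derivatives. It sends a function in $\mathcal S_2$ to one that is smooth up to the real axis and is $O(\jap z^{-1})$. Indeed, for large $z$ the region $|v-z|\ge|z|/2$ contributes $O(|z|^{-1})$, and its complement contributes $O(|z|^{-2}\log|z|)$. So the equation above extends to real $z$.

The transform of $P$ is $-1/(z+i\delta)$. Therefore $(z+i\delta)\,\mathcal C+1$ and all its $(x,z)$-derivatives are uniformly small. The function $\Lambda=-1/\mathcal C$ has properties (i)--(iii). \qed

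\end{document}
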